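\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Prow}{\Pi_{\mathrm{row}}}
\newcommand{\Pcol}{\Pi_{\mathrm{col}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ete}[2]{#1^{{\sf e2e}\textnormal{-}#2}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
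\newtheorem{question}{Question}

\title{An Autoregressive Neuron That Cannot Stay Silent:\\ Universality and a Dehn Invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.6in}

\begin{abstract}
\noindent Magen, Joshi and Vardi recently proved that one neuron, applied autoregressively, can simulate any feedforward network with the same activation. Their simulation keeps the neuron silent at almost every step. It is exact when the activation vanishes on a half-line, and approximate when the activation tends to zero at $-\infty$. What can a neuron compute if it cannot stay silent?
We show that \emph{every} locally Lipschitz activation admits approximate simulation, with polynomial overhead that does not depend on the accuracy. For GELU, SiLU, softplus and all even activations, we give an \emph{exact} polynomial simulation on all of $\R^n$. For the sigmoid and $\tanh$, exact simulation turns out to depend on the arithmetic of the weights. For example, with $a,b\neq0$, an autoregressive $\tanh$ neuron can compute $\tanh(b\tanh(a\tanh x))$ if and only if $a/b$ is rational. In general, we attach to a network an invariant with entries in $\R\wedge_\Q\R$, analogous to the Dehn invariant of a polyhedron, and prove that a network without redundant gates can be simulated exactly if and only if this invariant vanishes.
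\end{abstract}

\section{Introduction}

An autoregressive (AR) model produces a Chain-of-Thought (CoT) by applying one next-token predictor over and over. The predictor can be very small. Magen, Joshi and Vardi \cite{MJV26} showed that a single neuron with activation $\sigma$ can evaluate a feedforward $\sigma$-network of $s$ gates in $O(s^2)$ steps. Only $s$ of these steps compute a gate. At all the others, a very negative preactivation forces the neuron to output zero, or nearly zero.

This silence has a purpose. Suppose that $\sigma(0)=0$ and that we want to compute $b\,\sigma(a\,\sigma(x))$. We feed in $x$ at step $1$, and place the weight $a$ at lag $2$ and the weight $b$ at lag $3$. Since $2+3=3+2$, the preactivation at step $6$ is
\begin{equation}\label{eq:twin}
b\,\sigma(a\,\sigma(x))+a\,\sigma(b\,\sigma(x)).
\end{equation}
Weight sharing has given the intended path a \emph{twin}, which uses the same weights in the opposite order. Silencing step $4$ removes the twin. But a sigmoid or softplus neuron never outputs zero, and a sine or cubic neuron cannot be switched off even approximately. This leads to two questions.

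\begin{question}[Approximate simulation]\label{q:approx}
For which activations can a single AR neuron efficiently approximate every network with the same activation?
\end{question}

\begin{question}[Exact simulation]\label{q:exact}
Which networks can a single AR neuron compute exactly, when its activation has no zero region?
\end{question}

\paragraph{Prior work and the remaining gap.}
Malach \cite{Mal23} simulated threshold circuits using a different linear predictor at each step. Joshi et al.\ \cite{JVB25} used one shared threshold neuron, at a cost exponential in the depth. The most general result we know is \cite[Theorem~3]{MJV26}. It gives exact simulation on $[0,1]^n$ for locally bounded activations that vanish on a left half-line. It gives approximate simulation for locally Lipschitz activations that tend to zero at $-\infty$, such as the sigmoid, GELU and SiLU. A change of variables (Lemma~\ref{lem:shift}) extends this to activations with a linear asymptote, but not to sines or polynomials. That work does not address whether the approximation error can be avoided.

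\paragraph{Our results.}
We replace silence by cancellation, and determine how far cancellation can go for the sigmoid. We refer to feedforward networks with activation $\sigma$ as $\sigma$-circuits.

\begin{theorem}[Informal version of Theorems~\ref{thm:approx}, \ref{thm:even} and~\ref{thm:dehn}]
For every locally Lipschitz $\sigma$, a single AR neuron approximates every $\sigma$-circuit with polynomial overhead. For GELU, SiLU and softplus, the simulation can be made exact. A sigmoid or $\tanh$ circuit without redundant gates, with gate-to-gate weights $W_{ij}$, is computed exactly by some AR neuron if and only if
\[
\sum\nolimits_j W_{ij}\wedge W_{jk}=0\quad\text{in }\R\wedge_\Q\R\qquad\text{for all gates }i,k.
\]
\end{theorem}

The results are organized as follows.

\begin{itemize}
\item \textbf{Expressivity (Section~\ref{sec:expr}).} For circuits of size $s$ and depth $L$, the approximate simulation takes $O(s^2L^3)$ steps, whatever the accuracy. The exact simulation takes $O(s^3L^4)$ steps. It applies to every sum of an even function and a linear function, with no regularity assumption. The characterization for the sigmoid allows any dimension, any number of steps and any rational feature map.

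\item \textbf{Implications (Section~\ref{sec:impl}).} A locally Lipschitz neuron can evaluate all Boolean circuits efficiently if and only if its activation is not affine. A sigmoid neuron can compute every network with rational weights, but almost no network of depth at least three. To approximate a network that it cannot compute, at a fixed size, its weights must diverge.

\item \textbf{The cost of exactness (Section~\ref{sec:cost}).} Even for three sigmoid gates with integer weights, the number of steps needed for exact simulation is unbounded.
\end{itemize}

The obstruction for the sigmoid comes from~\eqref{eq:twin}. Record the term $b\,\sigma(a\,\sigma(x))$ as the tensor $b\otimes a\in\R\otimes_\Q\R$. A path and its twin then contribute $b\otimes a+a\otimes b$, so an AR neuron produces only symmetric tensors. The tensor $b\otimes a$ is symmetric only when $a$ and $b$ are linearly dependent over $\Q$. Arguments of this kind go back to Dehn's solution of Hilbert's third problem \cite{Deh01}, and to his theorem that a rectangle can be tiled by squares only if its sides are commensurable \cite{Deh03}. Sydler \cite{Syd65} proved that volume and Dehn's invariant are the only obstructions to dissecting one polyhedron into another. We prove the corresponding completeness statement for AR neurons.

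\section{Preliminaries}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$ and $\N=\{0,1,\dots\}$. The $i$-th entry of a vector $v$, counted from the right, is $v[-i]$. Activations act entrywise on vectors and matrices. \emph{All tensor and wedge products are over $\Q$.} Thus $\R\wedge\R$ is the $\Q$-vector space generated by symbols $a\wedge b$ that are $\Q$-bilinear and satisfy $a\wedge b=-b\wedge a$. A tensor $\sum_j a_j\otimes b_j$ is symmetric if and only if $\sum_j a_j\wedge b_j=0$.

\paragraph{Autoregressive neurons.}
We use the model of \cite{MJV26} with real tokens. Fix $\sigma:\R\to\R$. A neuron with weights $w\in\R^d$ and bias $\theta$ maps a context $z\in\R^m$ to
\[
f_{w,\theta}(z)=\sigma\Big(\theta+\sum_{i=1}^{\min(d,m)}w[-i]\,z[-i]\Big).
\]
This token is appended to the context, and the same neuron is applied again. The $T$-th token generated from the initial context $z$ is $\ete{f_{w,\theta}}{T}(z)$. We omit $\theta$ when it is zero.

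\paragraph{Feature maps.}
As in \cite{JVB25,MJV26}, the input is first written into the context by a feature map. All our simulations use
\[
\phi_{n,T}(x)=(x_n,0^{T-1},\ \dots,\ x_1,0^{T-1},\ 1,0^{T-1}).
\]
Our impossibility results allow any map whose coordinates are rational functions on some open box, and the map may depend on the circuit.

\paragraph{$\sigma$-circuits.}
A $\sigma$-circuit $C$ of size $s$ on $n$ inputs consists of affine functions $\ell_1,\dots,\ell_s:\R^n\to\R$ and a strictly lower triangular matrix $W\in\R^{s\times s}$. Its \emph{preactivations} $h_1,\dots,h_s$ and its output are defined by
\begin{equation}\label{eq:circuit}
h=\ell+W\sigma(h),\qquad C(x)=\sigma(h_s(x)).
\end{equation}
There is an edge from gate $j$ to gate $i$ when $W_{ij}\ne0$. The \emph{depth} of $C$ is the largest number of gates on a directed path. Skip connections are allowed. Input weights and biases belong to $\ell$, not to $W$.

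\section{Expressivity without Silence}\label{sec:expr}

Section~\ref{sub:approx} addresses Question~\ref{q:approx}. Sections~\ref{sub:even} and~\ref{sub:dehn} address Question~\ref{q:exact}. Section~\ref{sub:technique} outlines the proofs, which are given in full in Appendix~\ref{app:expr}.

\subsection{Every Locally Lipschitz Neuron Approximates Its Own Circuits}\label{sub:approx}

Approximate simulation requires no condition on the behavior of $\sigma$ at infinity.

\begin{theorem}\label{thm:approx}
For all $s,L$ there is $T=O(s^2L^3)$ with the following property. Let $\sigma$ be locally Lipschitz, let $C$ be a $\sigma$-circuit on $n$ inputs of size $s$ and depth at most $L$, and let $\varepsilon>0$. Then there is $w\in\R^d$, with $d\le(n+2)T$, such that
\[
\big|\ete{f_w}{T}(\phi_{n,T}(x))-C(x)\big|\le\varepsilon\qquad\text{for all }x\in[0,1]^n.
\]
If $\sigma$ is affine on two open intervals, with different slopes, then $\varepsilon=0$ is attainable.
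\end{theorem}

The accuracy affects the values of the weights, but not $d$, $T$ or the feature map. The bound on $T$ is larger than the $O(s^2)$ that \cite{MJV26} obtain for their class of activations, and matches it at constant depth.

\subsection{GELU, SiLU and Softplus Circuits Can Be Simulated Exactly}\label{sub:even}

For exact simulation, a symmetry can take the place of a zero region.

\begin{assumption}\label{ass:even}
There are $z_0,\kappa\in\R$ such that $z\mapsto\sigma(z_0+z)-\kappa z$ is an even function.
\end{assumption}

GELU, SiLU, softplus and ReLU satisfy the well-known identity $\sigma(z)-\sigma(-z)=z$, so the assumption holds with $z_0=0$ and $\kappa=1/2$. It also holds for leaky ReLU, $\sin z$, $z^2$ and $e^{-z^2}$.

\begin{theorem}\label{thm:even}
For all $s,L$ there is $T=O(s^3L^4)$ with the following property. Let $\sigma$ satisfy Assumption~\ref{ass:even}, and let $C$ be a $\sigma$-circuit on $n$ inputs of size $s$ and depth at most $L$. Then there is $w\in\R^d$, with $d\le(n+2)T$, such that
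\[
\ete{f_w}{T}(\phi_{n,T}(x))=C(x)\qquad\text{for all }x\in\R^n.
\]
\end{theorem}

The input domain is unbounded here. A simulation by silencing needs a bounded domain even for ReLU, because a fixed negative bias has to dominate the signal.

\subsection{A Dehn Invariant for Sigmoid Circuits}\label{sub:dehn}

Now let $\sigma$ be $\tanh$ or the sigmoid $1/(1+e^{-z})$. A circuit is \emph{reduced} if no preactivation is constant, no two preactivations agree up to sign, and every gate has a directed path to the output gate. Constant gates can be absorbed into biases, duplicates can be merged, and unused gates can be deleted. Hence a smallest circuit for a nonconstant function is always reduced.

\begin{definition}[Dehn invariant]
The Dehn invariant of a circuit $C$ is the $s\times s$ matrix $\Delta(C)$ with entries
\[
\Delta(C)_{ik}=\sum_{j=1}^s W_{ij}\wedge W_{jk}\ \in\ \R\wedge\R .
\]
\end{definition}

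\begin{theorem}\label{thm:dehn}
Let $\sigma$ be $\tanh$ or the sigmoid, and let $C$ be a reduced $\sigma$-circuit on $n$ inputs. The following are equivalent.
\begin{enumerate}
\item $\Delta(C)=0$.
\item There are $T$ and $w$ such that $\ete{f_w}{T}(\phi_{n,T}(x))=C(x)$ for all $x\in\R^n$.
\item There are $T,w,\theta$, a nonempty open box $U\subseteq\R^n$, and a feature map $\phi$ whose coordinates are rational functions without poles on $U$, such that $\ete{f_{w,\theta}}{T}(\phi(x))=C(x)$ for all $x\in U$.
\end{enumerate}
The implication $(1)\Rightarrow(2)$ also holds for circuits that are not reduced.
\end{theorem}

We call $C$ \emph{exactly simulable} if it satisfies~(3). For $a,b\ne0$, the chain
\[
C_{a,b}(x)=\sigma(b\,\sigma(a\,\sigma(x)))
\]
is reduced, and the only entry of its invariant that can be nonzero is $b\wedge a$. It is therefore exactly simulable if and only if $a/b\in\Q$.

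A feature map on $[0,1]^n$ that is computed by boundedly many arithmetic operations and comparisons is rational on some open box. So the exact part of \cite[Theorem~3]{MJV26} cannot be extended to the sigmoid with any such map, however large $d$ and $T$ are.

\begin{remark}[A commutation criterion]
Choose a $\Q$-basis $\beta_1,\dots,\beta_m$ for the $\Q$-span of the entries of $W$, and write $W=\sum_a\beta_aW_a$ with rational matrices $W_a$. Then $\Delta(C)=\sum_{a<b}(W_aW_b-W_bW_a)\,\beta_a\wedge\beta_b$. Thus a reduced circuit is exactly simulable if and only if the matrices $W_a$ commute.
\end{remark}

\subsection{Proof Technique: Cancellation by Symmetry}\label{sub:technique}

An AR neuron can run any single-channel convolutional network that uses the same kernel in every layer (Lemma~\ref{lem:flatten}). In both polynomial simulations we group the units of such a network into small \emph{cells}, and let the kernel read only zero-mean patterns within a cell. An activation preserves equalities between the entries of a cell. A cell can therefore be invisible to a part of the kernel while its outputs are large.

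For Theorem~\ref{thm:approx}, a cell is a $3\times2$ matrix. One part of the kernel reads differences between rows and moves them to the right. The other reads differences between columns and moves them to the left. At chosen cells, the biases break the symmetry and turn one kind of signal into the other. The useful signal zigzags in place, while unwanted signals leave in opposite directions and never meet. One twin path per gate survives. Its contribution is linear in the limit, and we remove it by changing the circuit weights in advance.

For Theorem~\ref{thm:even}, a cell has four entries and can carry three orthogonal sign patterns. An even activation maps a multiple of one pattern to a constant, which the kernel ignores. Where two patterns meet, it creates the third. We arrange that they meet only at the gates.

For Theorem~\ref{thm:dehn}, the linear independence of $\tanh$ neurons shows that the tensors of weights along paths depend only on the function computed. This gives necessity. For sufficiency, the main step realizes expressions such as $c\,(\tanh(g+g')-\tanh g-\tanh g')$, in which all twin paths cancel. We then remove the path tensors of the target one degree at a time, starting from the longest paths.

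\section{Implications}\label{sec:impl}

The proofs for this section and the next are in Appendix~\ref{app:rest}.

\paragraph{General computation.}
Any locally Lipschitz nonlinearity is enough for Boolean computation.

\begin{corollary}\label{cor:boolean}
Let $\sigma$ be locally Lipschitz and not affine. For every function $g:\{0,1\}^n\to\{0,1\}$ computed by $m\ge1$ NAND gates, there are $T=O(m^5)$, $w\in\R^d$ with $d\le(n+2)T$, and $c\in\R$ such that $g(x)=1$ if and only if $\ete{f_w}{T}(\phi_{n,T}(x))>c$.
\end{corollary}

In particular, such neurons decide every language in $\mathsf{P}/\mathsf{poly}$ with polynomial dimension and generation length. If $\sigma$ is affine, then all tokens are affine in $x$, and even the parity of two bits is impossible.

\paragraph{Rational and generic networks.}
Within a deep sigmoid architecture, the exactly simulable networks are dense and have measure zero.

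\begin{corollary}\label{cor:generic}
Let $\sigma$ be $\tanh$ or the sigmoid.
\begin{enumerate}
\item Every circuit with a rational matrix $W$ is exactly simulable.
\item Fix an architecture of depth at least three in which every gate lies on a path from an input to the output. For Lebesgue-almost all weights and biases, the circuit is not exactly simulable.
\end{enumerate}
\end{corollary}

\paragraph{Diverging weights.}
The sigmoid simulation of \cite{MJV26} reduces its error by making some weights more and more negative. For most circuits, some such divergence is unavoidable.

\begin{corollary}\label{cor:diverge}
Let $C$ be a $\tanh$ or sigmoid circuit that is not exactly simulable. Fix $d$, $T$ and an affine feature map. Along any sequence of neurons whose uniform error on $[0,1]^n$ tends to zero, $\|(w,\theta)\|\to\infty$.
\end{corollary}

\section{The Cost of Exact Sigmoid Simulation}\label{sec:cost}

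Theorem~\ref{thm:dehn} gives no bound on $T$. No bound in terms of $n$ and $s$ alone is possible.

\begin{theorem}\label{thm:height}
Let $\sigma$ be $\tanh$ or the sigmoid, and let $a/b=p/q$ for coprime nonzero integers $p,q$. If $C_{a,b}$ is simulated in $T$ steps in the sense of Theorem~\ref{thm:dehn}(3), then $\max(|p|,|q|)\le(2T)^T$.
\end{theorem}

For example, for large integers $q$ the three-gate circuit $C_{1,q}$ is exactly simulable, but requires $\Omega(\log q/\log\log q)$ steps. With GELU in place of the sigmoid, a constant number of steps suffices for all real weights.

\section{Conclusion and Future Directions}

A single AR neuron does not need to be silent in order to simulate networks approximately. For exact simulation, activations that were previously treated together behave very differently. A GELU neuron computes every GELU network, whereas a sigmoid neuron computes precisely the reduced networks with zero Dehn invariant.

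Our proof that the invariant is complete does not give an efficient simulation. Can every sigmoid circuit with rational weights be simulated exactly, in a number of steps polynomial in its size and bit length? We also do not know whether the dependence on depth in Theorems~\ref{thm:approx} and~\ref{thm:even} is necessary. Finally, the tokens between gates in our simulations carry nonzero values that depend on the circuit weights. It would be interesting to know whether a learner can use such a simulation when it observes only the gate values.

\begin{thebibliography}{DMM26}
\small
\bibitem[Ax71]{Ax71} J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.
\bibitem[Deh01]{Deh01} M.~Dehn. Ueber den Rauminhalt. \emph{Mathematische Annalen}, 55:465--478, 1901.
\bibitem[Deh03]{Deh03} M.~Dehn. \"Uber Zerlegung von Rechtecken in Rechtecke. \emph{Mathematische Annalen}, 57:314--332, 1903.
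\bibitem[DMM26]{DMM26} I.~Doron-Arad, I.~Mehalel and E.~Mossel. On the VC dimension of autoregressive linear threshold functions. arXiv:2610.36970, 2026.
\bibitem[ET41]{ET41} P.~Erd\H{o}s and P.~Tur\'an. On a problem of Sidon in additive number theory, and on some related problems. \emph{Journal of the London Mathematical Society}, 16:212--215, 1941.
\bibitem[Fef94]{Fef94} C.~Fefferman. Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana}, 10:507--555, 1994.
\bibitem[JVB+25]{JVB25} N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz and N.~Srebro. A theory of learning with autoregressive chain of thought. \emph{COLT}, 2025.
\bibitem[KL20]{KL20} P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. \emph{COLT}, 2020.
\bibitem[LLPS93]{LLPS93} M.~Leshno, V.~Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.
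\bibitem[Mal23]{Mal23} E.~Malach. Auto-regressive next-token predictors are universal learners. arXiv:2309.06979, 2023.
\bibitem[MJV26]{MJV26} R.~Magen, N.~Joshi and G.~Vardi. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283, 2026.
\bibitem[SRV+21]{SRV21} F.~Stelzer, A.~R\"ohm, R.~Vicente, I.~Fischer and S.~Yanchuk. Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. \emph{Nature Communications}, 12:5164, 2021.
\bibitem[Sus92]{Sus92} H.~Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks}, 5:589--593, 1992.
\bibitem[Syd65]{Syd65} J.-P.~Sydler. Conditions n\'ecessaires et suffisantes pour l'\'equivalence des poly\`edres de l'espace euclidien \`a trois dimensions. \emph{Commentarii Mathematici Helvetici}, 40:43--80, 1965.
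\bibitem[VB20]{VB20} V.~Vla\v{c}i\'c and H.~B\"olcskei. Affine symmetries and neural network identifiability. arXiv:2006.11727, 2020.
\bibitem[Zho20]{Zho20} D.-X.~Zhou. Universality of deep convolutional neural networks. \emph{Applied and Computational Harmonic Analysis}, 48:787--794, 2020.
\end{thebibliography}

\newpage
\appendix

\section{Technical Preliminaries}

A \emph{recurrence} of length $T$ is a sequence of functions of $x$ defined by
\begin{equation}\label{eq:rec}
g_t=b_t+\sum_{u=1}^{t-1}w_{t-u}\,\sigma(g_u),\qquad t\in[T].
\end{equation}
We call the functions $b_t$ \emph{drives}. They are affine unless stated otherwise. In other words, a recurrence is a circuit whose matrix is Toeplitz. The next lemma is a simple form of the input layout of \cite{MJV26}.

\begin{lemma}\label{lem:drive}
For every recurrence there is $w\in\R^{(n+2)T-1}$ with $\ete{f_w}{t}(\phi_{n,T}(x))=\sigma(g_t(x))$ for all $t\in[T]$. Conversely, the preactivations of any neuron started on $\phi(x)$ satisfy~\eqref{eq:rec}, with drives in the linear span of $1$ and the coordinates of $\phi$.
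\end{lemma}
\begin{proof}
Put $x_0=1$. At step $t$, the entry $x_q$ is at position $(q+1)T+t-1$ from the right. For $0\le q\le n$ and $t\in[T]$, these positions are distinct and at least $T$. Store there the coefficient of $x_q$ in $b_t$. The token generated at step $u$ is at position $t-u<T$, so set $w[-k]=w_k$ for $k<T$. For the converse, let $b_t$ be the bias plus the contribution of the initial context.
\end{proof}

\begin{lemma}\label{lem:shift}
Suppose that $\sigma-\psi$ is affine. The preactivations of a $\sigma$-circuit are also those of a $\psi$-circuit of the same size and no larger depth. The preactivations of a $\sigma$-recurrence are also those of a $\psi$-recurrence of the same length.
\end{lemma}
\begin{proof}
Let $\sigma(z)=\psi(z)+\kappa z+c$. Then~\eqref{eq:circuit} is equivalent to $h=\ell'+W'\psi(h)$, where
\[
\ell'=(I-\kappa W)^{-1}(\ell+cW\mathbf 1),\qquad W'=(I-\kappa W)^{-1}W=\sum_{m\ge1}\kappa^{m-1}W^m .
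\]
The sum is finite. If $W'_{ij}\neq0$, then the original circuit has a path from $j$ to $i$, so the depth does not grow. A polynomial in a lower triangular Toeplitz matrix is again such a matrix.
\end{proof}

\begin{observation}\label{obs:iterate}
For a circuit of depth at most $L$, the iterates $u^{(1)}=\ell$ and $u^{(k+1)}=\ell+W\sigma(u^{(k)})$ satisfy $u^{(L)}=h$.
\end{observation}
Indeed, by induction, $u_i^{(k)}=h_i$ whenever every path ending at $i$ has at most $k$ gates.

\medskip
Let $G$ be a finite product of cyclic groups. An \emph{array} on $G$ with $N$ layers is given by a finitely supported kernel $K:G\to\R$ and affine drives $B_r(p)$. Its preactivations and outputs are
\[
A_r(p)=B_r(p)+\sum_{q\in G}K(q)\,Y_{r-1}(p-q),\qquad Y_r(p)=\sigma(A_r(p))\qquad(r\in[N],\ p\in G),
\]
with $Y_0=0$. We assign an integer radius $\rho_a\ge1$ to each factor of $G$. For a factor $\Z$, it is a bound on $|q_a|$ over the support of $K$. For a factor $\Z_m$, it is $m$.

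\begin{lemma}\label{lem:flatten}
Each $A_N(p)$ is the last preactivation of a recurrence of length $T\le N\prod_a(2N\rho_a+1)$. The length depends only on $N$ and the radii.
\end{lemma}
\begin{proof}
Replace each factor $\Z_m$ by $\Z$, extending the drives periodically and placing the kernel on the representatives $0,\dots,m-1$. The resulting array is the periodic extension of the original one. After a translation, it suffices to treat $A_N(0)$.

For $0\le r\le N$, let $\Omega_r=\{p:|p_a|\le(N-r)\rho_a\text{ for all }a\}$, and let $Q=|\Omega_0|$. Balanced mixed-radix notation gives an additive map $\iota:G\to\Z$ that sends $\Omega_0$ bijectively onto the integers of absolute value at most $(Q-1)/2$. For $p\in\Omega_r$, put
\[
\tau(r,p)=(r-1)Q+\tfrac{Q+1}{2}+\iota(p)\ \in\ \big((r-1)Q,\ rQ\big].
\]
These times are distinct. Set $w_{Q+\iota(q)}=K(q)$ for $q$ in the support of $K$; these lags are distinct and positive. Set $b_{\tau(r,p)}=B_r(p)$ for $r\ge1$ and $p\in\Omega_r$. All other weights and drives are zero.

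If $p\in\Omega_r$ and $K(q)\ne0$, then $p-q\in\Omega_{r-1}$ and $\tau(r,p)-(Q+\iota(q))=\tau(r-1,p-q)$. For $r=1$ this time is not positive, so the term is absent from~\eqref{eq:rec}. Induction on $r$ gives $g_{\tau(r,p)}=A_r(p)$ for $p\in\Omega_r$. Take $T=\tau(N,0)$.
\end{proof}

\section{Related Work}

\paragraph{Weight sharing.}
We take from \cite{MJV26} the idea of placing circuit weights along a Sidon set. Doron-Arad, Mehalel and Mossel \cite{DMM26} use pairs of opposite weights to copy bits in an AR threshold neuron, and they silence the unused positions. Stelzer et al.\ \cite{SRV21} emulate a deep network by one neuron whose feedback weights vary in time. Zhou \cite{Zho20} proves universality of single-channel convolutional ReLU networks, with a separate kernel in each layer.

\paragraph{General activations.}
Universal approximation without weight sharing is known for very general activations \cite{LLPS93,KL20}. Passing a small signal through a point of differentiability, to imitate the identity, is a standard device there, and we use it in Theorem~\ref{thm:approx}.

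\paragraph{Identifiability.}
The function computed by a reduced $\tanh$ network determines its weights up to signs and relabeling. This is due to Sussmann \cite{Sus92} for one hidden layer, to Fefferman \cite{Fef94} for generic deep networks, and to Vla\v{c}i\'c and B\"olcskei \cite{VB20} in general. Lemma~\ref{lem:indep} is a variant that accommodates rational feature maps. We derive it from a theorem of Ax \cite{Ax71}. Identifiability alone does not decide whether a circuit is exactly simulable, because the unrolled AR neuron need not be reduced. The positive half of Theorem~\ref{thm:dehn} relies on exactly this freedom.

\section{Expressivity}\label{app:expr}

\subsection{Approximate simulation: proof of Theorem~\ref{thm:approx}}

If $\sigma$ is affine, then so is $h_s$, and we use the recurrence with zero weights and $b_T=h_s$. Assume that $\sigma$ is not affine. A locally Lipschitz function is the integral of its almost-everywhere derivative, so there are points $\theta_0,\theta_1$ of differentiability with
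\[
\sigma'(\theta_0)=\kappa,\qquad\sigma'(\theta_1)=\kappa+\mu,\qquad\mu\ne0 .
\]
Let $\psi(z)=\sigma(z)+\kappa z$. By Lemma~\ref{lem:shift}, $h=\ell'+W'\psi(h)$ for a $\psi$-circuit of depth at most $L$. Let $u^{(1)},\dots,u^{(L)}=h$ be the iterates of this $\psi$-circuit from Observation~\ref{obs:iterate}. They are continuous, hence bounded on $[0,1]^n$.

\paragraph{Construction of the kernel.}
We use an array on $\Z\times\Z_6$ with $3L-1$ layers. Since $\Z_6\cong\Z_3\times\Z_2$, we view $A_r(p)$, $B_r(p)$ and $Y_r(p)$, for $p\in\Z$, as $3\times2$ matrices. We call $(r,p)$ a cell. A matrix is \emph{row-constant} if each of its rows is constant, and \emph{column-constant} if each of its columns is. Both properties are preserved by $\sigma$.

Let $\Prow$ replace each entry by the mean of its row minus the mean of the matrix, and define $\Pcol$ in the same way for columns. Both operators are convolutions on $\Z_6$. The operator $\Prow$ returns row-constant matrices and annihilates column-constant ones, and $\Pcol$ does the reverse.

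Let $S=4s^2$. Choose integers $1\le t_1<\dots<t_s\le S$ whose positive differences are distinct; they exist by \cite{ET41}, see \cite[Claim~1]{MJV26}. For $\eta>0$, put $\alpha=2/(\mu\eta)$. We define the kernel by $A_r=B_r+X_r+Z_r$, where
\begin{align*}
X_r(p)&=\Prow\big(\alpha\,Y_{r-1}(p-S)+\eta\,Y_{r-1}(p-2S)\big),\\
Z_r(p)&=\frac6\mu\sum_{j<i}W'_{ij}\,\Pcol Y_{r-1}(p+3S-t_i+t_j).
\end{align*}
The last sum runs over all pairs $j<i$. Note that $Z_r(p)$ reads only positions greater than $p+2S$.

\paragraph{Special cells.}
In round $k\in[L]$, gate $i$ owns the following cells. The exit cells of round $L$ are not needed.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & entry & gate & twin & exit\\
\midrule
layer & $3k-2$ & $3k-1$ & $3k-1$ & $3k$\\
position & $t_i$ & $t_i+S$ & $t_i+2S$ & $t_i+3S$\\
\bottomrule
\end{tabular}
\end{center}
The drive will be zero at all other cells, and row-constant at gate and twin cells. Under these conditions, the special cells are unaffected by the rest of the array.

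\begin{claim}\label{claim:separate}
For each gate $i$ and round $k$,
\begin{gather*}
A_{\rm gate}=B_{\rm gate}+\alpha\Prow Y_{\rm entry},\qquad
A_{\rm twin}=B_{\rm twin}+\eta\Prow Y_{\rm entry},\\
A_{\rm exit}=B_{\rm exit}+\Prow(\alpha Y_{\rm twin}+\eta Y_{\rm gate}).
\end{gather*}
Moreover, $A_{\rm entry}=B_{\rm entry}$ in round $1$, and in round $k+1$,
\[
A_{\rm entry}=B_{\rm entry}+\frac6\mu\sum_{j}W'_{ij}\,\Pcol Y_{3k}(t_j+3S).
\]
\end{claim}
\begin{proof}
We use two rules. A cell with zero drive and $X=0$ is column-constant, so it has $\Prow Y=0$. A cell with row-constant drive and $Z=0$ is row-constant, so it has $\Pcol Y=0$. We prove the claim together with the statement
\begin{equation}\label{eq:sep}
X_{3k-2}(p)=0\ \text{ for }p\le3S,\qquad Z_{3k-2}(p)=0\ \text{ for }p>2S,
\end{equation}
by induction on $k$. In layer $1$, both $X$ and $Z$ vanish.

\emph{Layer $3k-2$.} By~\eqref{eq:sep}, $\Prow Y=0$ at all positions $p\le3S$ other than the entry cells, and $\Pcol Y=0$ for $p>2S$. Hence $X_{3k-1}(p)=0$ for $p\le S$, and $Z_{3k-1}(p)=0$ for $p>0$. The positions $t_i\pm S$ are not entry cells, so the formulas for $A_{\rm gate}$ and $A_{\rm twin}$ follow.

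\emph{Layer $3k-1$.} Now $\Prow Y=0$ for $p\le S$, and $\Pcol Y=0$ for $p>0$. Hence $X_{3k}(p)=0$ for $p\le2S$, and $Z_{3k}(p)=0$ for $p>0$. This gives the formula for $A_{\rm exit}$.

\emph{Layer $3k$.} Now $\Prow Y=0$ for $p\le2S$, and $\Pcol Y=0$ at all positions $p>0$ other than the exit cells. The exit cells have positions at most $4S$, so~\eqref{eq:sep} holds for $k+1$. Finally, the term of $Z_{3k+1}(t_i)$ indexed by $j'<i'$ reads the exit cell of gate $j$ exactly when $t_i-t_j=t_{i'}-t_{j'}$. This forces $(i',j')=(i,j)$, and gives the formula for $A_{\rm entry}$.
\end{proof}

\paragraph{Construction of the drives.}
Let $J$ be the all-ones $3\times2$ matrix, and let
\[
E=\begin{pmatrix}1&-1\\1&-1\\1&-1\end{pmatrix},\quad
F=\begin{pmatrix}1&1\\0&0\\-1&-1\end{pmatrix},\quad
\Theta_{\rm in}=\begin{pmatrix}\theta_1&\theta_0\\\theta_0&\theta_0\\\theta_0&\theta_1\end{pmatrix},\quad
\Theta_{\rm out}=\begin{pmatrix}\theta_1&\theta_0\\\theta_0&\theta_1\\\theta_0&\theta_0\end{pmatrix}.
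\]
Write $\odot$ for the entrywise product. If $M$ is row-constant with row values $m_1,m_2,m_3$, direct computation gives
\begin{equation}\label{eq:convert}
\Prow\big(\sigma'(\Theta_{\rm in})\odot E\big)=\frac\mu2F,\qquad
\Pcol\big(\sigma'(\Theta_{\rm out})\odot M\big)=\frac\mu6(m_1-m_2)E .
\end{equation}
For gate $i$ in round $k$, set
\begin{gather*}
B_{\rm gate}=-\alpha\Prow\sigma(\Theta_{\rm in}),\qquad
B_{\rm twin}=\theta_0J-\eta\Prow\sigma(\Theta_{\rm in}),\qquad
B_{\rm exit}=\Theta_{\rm out},\\
B_{\rm entry}=\Theta_{\rm in}+\eta\,\ell'_iE+\mathbf 1[k>1]\Big(\sum_jW'_{ij}\Big)\Big(\eta\,\psi(0)E-\frac6\mu\Pcol\sigma(\Theta_{\rm out})\Big).
\end{gather*}

\paragraph{Correctness.}
All error terms below are uniform over $x\in[0,1]^n$ as $\eta\to0$. Write $u=u_i^{(k)}(x)$. We show by induction on $k$ that, for all $i$,
\begin{equation}\label{eq:entry}
A_{\rm entry}=\Theta_{\rm in}+\eta uE+o(\eta).
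\end{equation}
This holds in round $1$. Assume it in round $k$. Differentiability at $\theta_0$ and $\theta_1$, together with~\eqref{eq:convert}, gives $\Prow Y_{\rm entry}=\Prow\sigma(\Theta_{\rm in})+\frac{\mu\eta}2uF+o(\eta)$. By Claim~\ref{claim:separate},
\[
A_{\rm gate}=uF+o(1),\qquad A_{\rm twin}=\theta_0J+\frac{\mu\eta^2}2uF+o(\eta^2).
\]
Therefore $\eta Y_{\rm gate}=\eta\,\sigma(uF)+o(\eta)$ and $\alpha\Prow Y_{\rm twin}=\eta\kappa uF+o(\eta)$. Since $\Prow F=F$, the gate and its twin together apply $\psi$:
\[
A_{\rm exit}=\Theta_{\rm out}+\eta\,\Prow\psi(uF)+o(\eta).
\]
The first two row values of $\Prow\psi(uF)$ differ by $\psi(u)-\psi(0)$. By~\eqref{eq:convert},
\[
\Pcol Y_{\rm exit}=\Pcol\sigma(\Theta_{\rm out})+\frac{\mu\eta}6\big(\psi(u)-\psi(0)\big)E+o(\eta).
\]
By the last formula of Claim~\ref{claim:separate}, the entry cell of gate $i$ in round $k+1$ has preactivation
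\[
\Theta_{\rm in}+\eta\Big(\ell'_i+\sum_jW'_{ij}\psi(u_j^{(k)})\Big)E+o(\eta).
\]
This is~\eqref{eq:entry} for round $k+1$.

In round $L$, the top left entry of $A_{\rm gate}$ for gate $s$ is thus $h_s+o(1)$, and the corresponding output is $C(x)+o(1)$. Lemma~\ref{lem:flatten}, with $N=3L-1$ and radii $3S$ and $6$, gives $T=O(s^2L^3)$. Lemma~\ref{lem:drive} gives the neuron.

If $\sigma$ is affine on two open intervals with different slopes, choose $\theta_0$ and $\theta_1$ in these intervals. For small $\eta$, the same induction keeps the preactivations of all entry, twin and exit cells inside the intervals, and every error term is zero.\qed

\subsection{Exact simulation: proof of Theorem~\ref{thm:even}}

By Lemma~\ref{lem:drive}, it suffices to find a recurrence whose last preactivation is $h_s$. Subtracting $z_0$ from all preactivations, in circuits and in recurrences, reduces to the case $z_0=0$. By Lemma~\ref{lem:shift}, applied first to the circuit and afterwards to the recurrence, we may also subtract $\kappa z$ from the activation. So assume that $\sigma$ is even.

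\paragraph{Cells.}
We use an array on $\Z\times\Z_2^2$ with $L$ layers, and view $A_r(p)$, for $p\in\Z$, as a function on $\Z_2^2$. Let $\chi_1,\chi_2,\chi_3:\Z_2^2\to\{\pm1\}$ be the nontrivial characters. Let $\Pi_c$ be the orthogonal projection onto the span of $\chi_c$, which is a convolution. For $\{a,b,c\}=\{1,2,3\}$, put $\xi_c=(\chi_a+\chi_b)/2$. Since $\chi_a\chi_b=\chi_c$, the function $\xi_c$ is $\pm1$ where $\chi_c=1$, and is $0$ elsewhere. For every $u\in\R$, evenness gives
\begin{equation}\label{eq:mix}
\sigma(u\chi_c)=\sigma(u),\qquad
\sigma(u\xi_c)=\frac{\sigma(u)+\sigma(0)}2+\frac{\sigma(u)-\sigma(0)}2\,\chi_c .
\end{equation}

\paragraph{Construction of the kernel and drives.}
Let $M=3s$. The special positions are $p_{i,c}=(s+i)M^{c-1}$, for $i\in[s]$ and $c\in[3]$. Define
\[
A_r(p)=B_r(p)+\sum_{c=1}^3\ \sum_{a\ne c}\ \sum_{i,j}W_{ij}\,\Pi_cY_{r-1}(p-p_{i,a}+p_{j,c}).
\]
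The drive is $B_r(p_{i,a})=\big(\ell_i+\mathbf 1[r>1]\,\sigma(0)\sum_jW_{ij}\big)\xi_a$ at the special positions, and zero elsewhere.

\paragraph{Correctness.}
Let $u^{(r)}$ be the iterates from Observation~\ref{obs:iterate}. We claim that $A_r(p_{i,a})=u^{(r)}_i\xi_a$, and that at every other position $A_r(p)$ is a multiple of a single $\chi_c$. This holds for $r=1$. Assume it for $r$. By~\eqref{eq:mix}, $\Pi_cY_r$ vanishes except at the positions $p_{j',c}$, $j'\in[s]$, where it equals $\frac12(\sigma(u_{j'}^{(r)})-\sigma(0))\chi_c$. Hence the $\chi_c$-component of $A_{r+1}-B_{r+1}$ is supported on the positions
\[
p_{i,a}+(j'-j)M^{c-1},\qquad a\ne c,\quad i,j,j'\in[s].
\]
Write such a position in base $M$, with three digits from $\{-s+1,\dots,2s\}$. This expansion is unique. Digit $a$ is $s+i>s$, digit $c$ is $j'-j\in(-s,s)$, and the remaining digit is zero.

If $j'\ne j$, then the position is not special and its digits determine $c$. So only one character arrives there. If $j'=j$, then the position is $p_{i,a}$. For each of the two indices $c\ne a$, it receives $\frac12\sum_jW_{ij}(\sigma(u_j^{(r)})-\sigma(0))\chi_c$. Adding the drive gives $u_i^{(r+1)}\xi_a$, which proves the claim.

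At the identity of $\Z_2^2$, the function $A_L(p_{s,1})$ takes the value $h_s$. Lemma~\ref{lem:flatten}, with $N=L$ and radii $18s^3$, $2$ and $2$, gives $T=O(s^3L^4)$.\qed

\subsection{The Dehn invariant: proof of Theorem~\ref{thm:dehn}}\label{app:dehn}

For the sigmoid, $\sigma(z)=\frac12+\frac12\tanh(z/2)$, so~\eqref{eq:circuit} is equivalent to
\[
h/2=(\ell/2+W\mathbf 1/4)+(W/4)\tanh(h/2).
\]
This is a bijection between sigmoid circuits and $\tanh$ circuits, and likewise for recurrences. It preserves reducedness and divides $\Delta$ by $16$. Both activations are injective, so two outputs agree exactly when their preactivations do. We may therefore assume $\sigma=\tanh$. The implication $(2)\Rightarrow(3)$ is immediate.

\subsubsection*{Path tensors}

Fix a nonempty open box $U$, possibly $\R^n$. Let $V_0$ be either the space of affine functions on $U$, or the space of real rational functions without poles on $U$. Put
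\[
V_{k+1}=V_k+\operatorname{span}_\R\{\tanh g:g\in V_k\},\qquad V=\bigcup\nolimits_kV_k .
\]
All these functions are real analytic on $U$.

We use the following theorem of Ax \cite{Ax71}. \emph{If $y_1,\dots,y_N\in\CC[[x_1,\dots,x_n]]$ have zero constant terms and are linearly independent over $\Q$, then the field $\CC(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at least $N+\operatorname{rank}(\partial y_j/\partial x_q)$ over $\CC$.}

\begin{lemma}\label{lem:indep}
Let $g_1,\dots,g_m\in V$ be nonconstant and pairwise distinct up to sign. If $\sum_ic_i\tanh g_i\in V_0$ for real numbers $c_i$, then all $c_i$ are zero.
\end{lemma}
\begin{proof}
Choose a finite set $\cS\subset V$ that contains the $g_i$ and the coordinate functions, and satisfies $\cS\subset V_0+\operatorname{span}_\R\{\tanh g:g\in\cS\}$. Fix $x^\circ\in U$. The functions $2(g-g(x^\circ))$, $g\in\cS$, generate a free abelian group. Let $y_1,\dots,y_N$ be a basis of it, and put $\zeta_j=e^{y_j}$. For every $g\in\cS$ there is $\nu(g)\in\Z^N$ with $e^{2g}=e^{2g(x^\circ)}\zeta^{\nu(g)}$. Hence $\tanh g\in\R(\zeta)$, and so $\cS$ and all $y_j$ lie in $\R(x,\zeta)$.

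The Jacobian of $y$ has rank $n$, because $\cS$ contains the coordinates. By Ax's theorem, applied to the Taylor series at $x^\circ$, the $n+N$ functions $x,\zeta$ are algebraically independent. The assumed relation equates a rational function of $\zeta$ with a rational function of $x$. Both must be constant.

Choose $v\in\R^N$ with $\Q$-linearly independent coordinates, and substitute $\zeta_j=e^{2v_j\tau}$. We find that $\sum_ic_i\tanh(\alpha_i\tau+\gamma_i)$ is constant in $\tau$, where $\alpha_i=\langle\nu(g_i),v\rangle$ and $\gamma_i=g_i(x^\circ)$. The $\alpha_i$ are nonzero, and the pairs $(\alpha_i,\gamma_i)$ are distinct up to sign. After changing signs, all $\alpha_i$ are positive. Suppose that some $c_i\ne0$, and among such indices take one with $\alpha_i$ largest. Its term has a pole at $\tau=(\pi\sqrt{-1}/2-\gamma_i)/\alpha_i$. A term with $\alpha_j\le\alpha_i$ has a pole there only if $\alpha_j=\alpha_i$ and $\gamma_j=\gamma_i$. So the pole does not cancel, a contradiction.
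\end{proof}

Let $\cF$ be the $\Q$-vector space generated by symbols $[g]$, $g\in V$, subject to $[-g]=-[g]$ and to $[g]=0$ for constant $g$. It has one basis element for each pair $\pm g$ of nonconstant functions. By Lemma~\ref{lem:indep}, the formula
\[
D_1\Big(v+\sum_jc_j\tanh g_j\Big)=\sum_jc_j\otimes[g_j]\qquad(v\in V_0)
\]
defines a $\Q$-linear map $D_1:V\to\R\otimes\cF$ with kernel $V_0$. Define the $\Q$-linear map $\delta:\cF\to\R\otimes\cF$ by $\delta[g]=D_1g$. The \emph{path tensors} $D_k:V\to\R^{\otimes k}\otimes\cF$ are given by
\[
D_{k+1}=(\id\otimes\delta)\circ D_k .
\]
By induction on $k\geq1$,
\begin{equation}\label{eq:peel}
D_{k+1}\Big(v+\sum_jc_j\tanh g_j\Big)=\sum_jc_j\otimes D_kg_j .
\end{equation}
In particular, $D_{k+1}$ vanishes on $V_k$. We call $D_kg$ \emph{symmetric} if it is invariant under permutations of its $k$ real factors. For the preactivations of a circuit,
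\begin{equation}\label{eq:D2}
D_1h_i=\sum_jW_{ij}\otimes[h_j],\qquad
D_2h_i=\sum_k\Big(\sum_jW_{ij}\otimes W_{jk}\Big)\otimes[h_k].
\end{equation}

\subsubsection*{Necessity: $(3)\Rightarrow(1)$}

Take $V_0$ to be the rational functions without poles on $U$. By Lemma~\ref{lem:drive}, the preactivations $g_1,\dots,g_T$ of the neuron satisfy~\eqref{eq:rec} with drives in $V_0$, and $g_T=h_s$. Thus
\[
D_1g_t=\sum_{u<t}w_{t-u}\otimes[g_u],\qquad
D_2g_t=\sum_{v<u<t}w_{t-u}\otimes w_{u-v}\otimes[g_v].
\]
The substitution $u\mapsto t+v-u$ exchanges the two weights, so every $D_2g_t$ is symmetric.

Since $C$ is reduced and its preactivations are analytic, the $[h_j]$ are, up to sign, distinct basis elements of $\cF$. Suppose that $h_i=\pm g_t$ and $W_{ij}\ne0$. Then $[h_j]$ has a nonzero coefficient in $D_1h_i=\pm D_1g_t$, so $h_j=\pm g_u$ for some $u<t$. Every gate has a path to the output, so every $h_i$ equals some $\pm g_t$. Hence every $D_2h_i$ is symmetric. By~\eqref{eq:D2} and the independence of the $[h_k]$, each tensor $\sum_jW_{ij}\otimes W_{jk}$ is symmetric. That is, $\Delta(C)=0$.

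\subsubsection*{Sufficiency: $(1)\Rightarrow(2)$}

Now take $U=\R^n$, and let $V_0$ be the affine functions. We work with formal lags that satisfy no relations other than commutativity.

\begin{definition}[Pattern]
A pattern consists of a finite set $\Lambda$ of lags, real weights $(w_\lambda)_{\lambda\in\Lambda}$, and a finitely supported map $P:\N^\Lambda\to V_0$. Let $H_P:\N^\Lambda\to V$ be the unique finitely supported solution of
\[
H_P(m)=P(m)+\sum_{\lambda\in\Lambda}w_\lambda\tanh H_P(m+e_\lambda),
\]
where $e_\lambda$ is the unit vector of $\lambda$. The value of the pattern is $\val(P)=H_P(0)$. Let $\cA\subseteq V$ be the set of values of patterns.
\end{definition}

The solution is found by downward induction on $|m|=\sum_\lambda m_\lambda$, using $\tanh0=0$. Every element of $\cA$ is the last preactivation of a recurrence. To see this, choose $N\ge1$ larger than all $|m|$ in the support of $P$. Consider the array on $\Z^\Lambda$ with $K(e_\lambda)=w_\lambda$ and $B_{N-|m|}(-m)=P(m)$, and with all other kernel entries and drives zero. Then $A_{N-|m|}(-m)=H_P(m)$ for $|m|<N$, and Lemma~\ref{lem:flatten} applies. By Lemma~\ref{lem:drive}, it remains to show that $h_s\in\cA$.

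\begin{claim}\label{claim:group}
The set $\cA$ is an additive group containing $V_0$. Let $\cF_\cA\subseteq\cF$ be the span of the symbols $[g]$ with $g\in\cA$. For all $g\in\cA$ and $k\ge1$, the tensor $D_kg$ is symmetric and lies in $\R^{\otimes k}\otimes\cF_\cA$.
\end{claim}
\begin{proof}
Patterns without lags give $V_0$. Since $\tanh$ is odd, $\val(-P)=-\val(P)$. Given patterns $P_1,\dots,P_r$ on disjoint lag sets $\Lambda_i$, define their \emph{sum} $P$ on the union as follows. Put $P(0)=\sum_iP_i(0)$. Put $P(m)=P_i(m)$ if $m\ne0$ is supported in $\Lambda_i$. Put $P(m)=0$ if $m$ involves two different lag sets. By downward induction, $H_P(m)=0$ in the last case and $H_P(m)=H_{P_i}(m)$ in the second. Hence $\val(P)=\sum_i\val(P_i)$.

For any pattern, repeated use of the definition gives
\begin{equation}\label{eq:words}
D_k\val(P)=\sum_{\lambda_1,\dots,\lambda_k\in\Lambda}w_{\lambda_1}\otimes\dots\otimes w_{\lambda_k}\otimes\big[H_P(e_{\lambda_1}+\dots+e_{\lambda_k})\big].
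\end{equation}
This is symmetric. Each $H_P(m)$ lies in $\cA$, because it is the value of the shifted pattern $P(m+\cdot)$.
\end{proof}

The next claim is where the twin paths cancel.

\begin{claim}\label{claim:gadget}
Let $g_1,\dots,g_r\in\cA$ have an affine sum. For every $c\in\R$ and $k\ge1$, there is $y\in\cA$ with $D_ky=c^{\otimes k}\otimes\sum_i[g_i]$.
\end{claim}
\begin{proof}
For a pattern $P$ on $\Lambda$, define its \emph{lift} $P^\uparrow$ by adding a lag $*$ of weight $c$. For $(j,m)\in\N\times\N^\Lambda$, put $P^\uparrow(j,m)=P(m)$ if $j=k$, and $P^\uparrow(j,m)=0$ otherwise. Then $H_{P^\uparrow}(k,0)=\val(P)$. Separating the word $*\cdots*$ in~\eqref{eq:words} gives
\[
D_k\val(P^\uparrow)=c^{\otimes k}\otimes[\val(P)]+R(P),
\]
where $R(P)$ is the sum over the words that contain a letter of $\Lambda$.

Choose patterns $P_i$ with values $g_i$ on disjoint lag sets $\Lambda_i$, and let $P$ be their sum. Its value is $g=\sum_ig_i$. As in Claim~\ref{claim:group}, downward induction shows that $H_{P^\uparrow}(j,m)=0$ if $m$ involves two different lag sets, and that $H_{P^\uparrow}(j,m)=H_{P_i^\uparrow}(j,m)$ if $m\ne0$ is supported in $\Lambda_i$. Therefore $R(P)=\sum_iR(P_i)$.

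Since $g$ is affine, it is also the value of a pattern $P_0$ without lags, and $R(P_0)=0$. Take
\[
y=\sum_{i=1}^r\val(P_i^\uparrow)-\val(P^\uparrow)+\val(P_0^\uparrow).
\]
In $D_ky$, the terms $R(\cdot)$ cancel, and so do the two terms $c^{\otimes k}\otimes[g]$.
\end{proof}

\begin{claim}\label{claim:descent}
Let $\cA^+=V_0+\operatorname{span}_\R\{\tanh g:g\in\cA\}$. If $h\in\cA^+$ and $D_2h$ is symmetric, then $h\in\cA$.
\end{claim}
\begin{proof}
We first show that every $D_kh$ is a symmetric element of $\R^{\otimes k}\otimes\cF_\cA$. This is clear for $k=1$. For $k\ge2$, equation~\eqref{eq:peel} and Claim~\ref{claim:group} show that $D_kh$ lies in this space and is symmetric in the factors $2,\dots,k$. It is also symmetric in the first two factors, because it is obtained from $D_2h$ by maps that act only on the factor $\cF$. These permutations generate the symmetric group.

We now use induction on the least $k\ge0$ with $D_{k+1}h=0$. If $k=0$, then $h\in V_0\subseteq\cA$. Let $k\ge1$, and let $\mathrm{Sym}^k\subseteq\R^{\otimes k}$ be the space of symmetric tensors. The tensor $D_kh\in\mathrm{Sym}^k\otimes\cF_\cA$ is annihilated by $\id\otimes\delta$, so it lies in $\mathrm{Sym}^k\otimes(\cF_\cA\cap\ker\delta)$. By polarization, the tensors $c^{\otimes k}$ span $\mathrm{Sym}^k$ over $\Q$. Thus there is a finite expansion
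\[
D_kh=\sum_jc_j^{\otimes k}\otimes M_j,\qquad M_j\in\cF_\cA,\quad\delta M_j=0 .
\]
Replacing $(c_j,M_j)$ by $(c_j/q,q^kM_j)$ for a suitable integer $q$, we may assume that $M_j$ is an integer combination of symbols $[g]$ with $g\in\cA$. Using repetitions and $-[g]=[-g]$, write $M_j=\sum_i[g_{ji}]$ with $g_{ji}\in\cA$. Then $D_1(\sum_ig_{ji})=\delta M_j=0$, so $\sum_ig_{ji}$ is affine.

Apply Claim~\ref{claim:gadget} for each $j$ and add the results. We obtain $y\in\cA$ with $D_ky=D_kh$. Since $\cA\subseteq\cA^+$, the function $h-y$ lies in $\cA^+$. Moreover, $D_2(h-y)$ is symmetric and $D_k(h-y)=0$. By induction $h-y\in\cA$, and hence $h\in\cA$.
\end{proof}

Suppose that $\Delta(C)=0$. By~\eqref{eq:D2}, every $D_2h_i$ is symmetric. If $h_1,\dots,h_{i-1}\in\cA$, then $h_i\in\cA^+$, so $h_i\in\cA$ by Claim~\ref{claim:descent}. Induction on $i$ gives $h_s\in\cA$. This argument does not use reducedness, and it completes the proof of Theorem~\ref{thm:dehn}.\qed

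\section{Proofs from Sections~\ref{sec:impl} and~\ref{sec:cost}}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:boolean}]
Since $\sigma$ is continuous and not affine, there are $z,\lambda$ with $\gamma:=\sigma(z+2\lambda)-2\sigma(z+\lambda)+\sigma(z)\ne0$. For $u,v\in\{0,1\}$,
\[
\gamma\,uv=\sigma(z+\lambda u+\lambda v)-\sigma(z+\lambda u)-\sigma(z+\lambda v)+\sigma(z).
\]
So the value of each NAND gate is an affine combination of three $\sigma$-gates, and this combination can be substituted into later preactivations. Choose $z',z''$ with $\sigma(z')<\sigma(z'')$, and add the output gate $\sigma(z'+(z''-z')g(x))$. The resulting circuit has size $3m+1$. Apply Theorem~\ref{thm:approx} with $\varepsilon=(\sigma(z'')-\sigma(z'))/3$, and let $c=(\sigma(z')+\sigma(z''))/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
The wedge product of two rational numbers is zero, which proves the first part. For the second, the change of variables in Appendix~\ref{app:dehn} is linear and invertible on the parameters, so we may assume $\sigma=\tanh$. Outside a countable union of hyperplanes, the weights and biases of the architecture are linearly independent over $\Q$. Fix such parameters.

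Suppose that $h_1,\dots,h_{i-1}$ are nonconstant and distinct up to sign. By Lemma~\ref{lem:indep}, $h_i$ can be constant only if all its incoming weights vanish. Likewise, it can equal $\pm h_j$ for $j<i$ only if the two biases agree up to sign. Neither happens, so by induction the circuit is reduced.

Take a path $k\to j\to i$ through three gates. Then $\Delta(C)_{ik}$ is a nonempty sum of wedge products of distinct pairs from a $\Q$-independent set. It is therefore nonzero, and Theorem~\ref{thm:dehn} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diverge}]
Otherwise, a subsequence of the parameters converges. For each $x$, the final token is continuous in the parameters. The limiting neuron would therefore compute $C$ exactly on $(0,1)^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}]
The passage to $\tanh$ preserves the ratio $a/b$. We use the notation of the necessity proof. We have $g_T=h_3$, $D_1h_3=b\otimes[h_2]$ and $D_1h_2=a\otimes[h_1]$. Also, $h_2=\pm g_{u_0}$ for some $u_0<T$.

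Let $\epsilon_v\in\{0,\pm1\}$ be the coefficient of $[h_1]$ in $[g_v]$. For $z\in\R^{T-1}$, put $Q_u(z)=\sum_{v<u}\epsilon_vz_{u-v}$. For the actual lag weights $w=(w_1,\dots,w_{T-1})$, the number $Q_u(w)$ is the coefficient of $[h_1]$ in $D_1g_u$. Let $\mathcal E$ be the set of $z\in\R^{T-1}$ such that, for all $u,u'<T$:
\begin{enumerate}
\item[(i)] $Q_u(z)=0$ if $g_u$ is constant, and $Q_u(z)=\pm Q_{u'}(z)$ if $g_u=\pm g_{u'}$, with matching signs;
\item[(ii)] $\sum_{t<T}z_{T-t}\otimes[g_t]=\beta(z)\otimes[h_2]$ for some $\beta(z)\in\R$.
\end{enumerate}
These are homogeneous linear equations in $z$ with coefficients in $\{0,\pm1,\pm2\}$, and $w\in\mathcal E$. Put $\alpha(z)=\pm Q_{u_0}(z)$, with the sign from $h_2=\pm g_{u_0}$. Both $\alpha$ and $\beta$ are linear forms with coefficients in $\{0,\pm1\}$, and $\alpha(w)=a$, $\beta(w)=b$.

Let $z,z'\in\mathcal E$. By (i), the assignment $[g_u]\mapsto Q_u(z')$, $u<T$, extends to a $\Q$-linear map $\cF\to\R$. Applying this map to (ii) and multiplying the two real factors gives
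\[
\beta(z)\,\alpha(z')=\sum_{u<T}z_{T-u}\,Q_u(z')=\sum_{v<u<T}\epsilon_v\,z_{T-u}\,z'_{u-v}.
\]
The right side is symmetric in $z$ and $z'$. Taking $z'=w$ shows that $a\,\beta(z)=b\,\alpha(z)$ for all $z\in\mathcal E$.

By Cramer's rule, $\mathcal E$ is spanned by integer vectors whose entries have absolute value at most $(2T)^{T-1}$. Since $\beta(w)\neq0$, one of them satisfies $\beta(z)\ne0$. Then $a/b=\alpha(z)/\beta(z)$ is a ratio of integers of absolute value at most $(2T)^T$.
\end{proof}

\end{document}
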